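# On Exact Learning of Unate Read-Once Formulas of Bounded Fan-In from Random Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Bentov and Bshouty showed that read-once DNF formulas can be learned exactly, with polynomially many prediction mistakes, when the examples follow a uniform random walk. We show that neither the walk nor the restriction to depth two is needed. Read-once formulas of any depth, built from AND and OR gates and arbitrary unate gates of fan-in at most $k$, can be learned exactly from independent uniform examples. The learner makes $n^{\mathcal O(k^2)}\log\frac2\delta$ mistakes with probability at least $1-\delta$, and spends $n^{\mathcal O(k^2)}$ time on each prediction. The same bounds hold on a uniform random walk. The hypotheses are circuits that need not be read-once formulas.

The main ingredient is a reconstruction algorithm with linear loss. Given the Fourier coefficients of degree at most $k^2$ of such a formula, each to within $\eta$, it outputs a hypothesis of error $n^{\mathcal O(k^2)}\eta$. For fixed $k$ its running time is polynomial even when $\eta$ is exponentially small.

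## Abbreviations and Notations

| | |
|---|---|
| $X_n$ | The cube $\{-1,1\}^n$, with the uniform measure. |
| $\lVert g\rVert$ | The expected absolute value of $g$. |
| $\hat g(I)$ | The coefficient of $\chi_I=\prod_{i\in I}x_i$ in $g$. |
| $g^S$ | The marginal $\mathrm{Ex}[g\mid x_S]$. |
| $\mathrm{RO}_k$ | Read-once formulas over unate gates of fan-in at most $k$. |
| Online | The mistake bound model with adversarial examples. |
| RWOnline | Online, with examples from an adversarial walk. |
| UROnline | Online, with independent uniform examples. |
| URWOnline | Online, with examples from a uniform random walk. |
| URExact | Equivalence queries with uniformly random counterexamples. |

# Chapter 1. Introduction and Overview

## 1.1 Introduction

Read-once formulas are a standard illustration of the power of membership queries. With membership and equivalence queries they can be identified in polynomial time. Without membership queries, and against an adversarial teacher, they are as hard to learn as all boolean formulas.

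The thesis of Bentov [Ben09], which extends [BB06], asks how much of the power of queries is available to a passive learner who watches a random process. Its central result is that a random walk suffices for the exact learning of read-once DNF.

The difficulty lies in the word "exact". An approximate learner may discard every subformula that rarely affects the output. An exact learner must eventually recover all of them, including those that matter with exponentially small probability, and may make only polynomially many mistakes on the way. We show that this can be done at any depth, and from independent examples.

## 1.2 Learning Models

In Littlestone's Online model [L88] the learner predicts the labels of an unending sequence of points, and is charged for wrong predictions. The models RWOnline, UROnline and URWOnline restrict the way the points are chosen. In the URExact model the learner proposes hypotheses, and each wrong hypothesis is answered with a uniformly random point on which it errs. We take these names from [Ben09]. Random counterexamples are also studied in [BJT02, AD17, BLMMN26].

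A PAC algorithm for the uniform distribution does not in general give a UROnline algorithm. If error $\varepsilon$ costs $\varepsilon^{-c}$ examples with $c>1$, then the resulting bound on the mistakes in $T$ trials is about $T^{1-1/c}$, and $T$ may be exponential. We need an error that falls like $poly(n)/T$ all the way down to $2^{-n}$.

## 1.3 Previous Results

Angluin, Hellerstein and Karpinski [AHK93] learn read-once formulas over AND, OR and NOT with membership and equivalence queries. Bshouty, Hancock and Hellerstein [BHH95] extend this to arbitrary gates of constant fan-in.

With random examples only, read-once DNF is PAC learnable under the uniform distribution [KLPV87]. Schapire [S94] proved that read-once formulas over AND, OR and NOT, as well as probabilistic versions of them, are PAC learnable under product distributions. This is the work closest to ours. Discarding the variables of small influence and reading the formula from low order statistics are both ideas of that paper. Its guarantee is polynomial in $1/\varepsilon$, and so does not give exact learning.

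The passive exact algorithms apply to narrower classes. Goldman, Kearns and Schapire [GKS93] identify read-once majority formulas and positive NAND formulas of logarithmic depth, each under a particular product distribution. Bartlett, Fischer and Höffgen [BFH02] learn boolean threshold functions and two-term formulas from a walk. Bentov [Ben09] learns read-once DNF in URWOnline, and points out that its PAC learnability does not imply UROnline learnability.

Exact low order information is known to determine a read-once polynomial; see for example Shpilka and Volkovich [SV15]. We need a version of this fact that tolerates errors and loses only a polynomial factor, independently of the depth and of the size of the influences.

## 1.4 Our Results

Let $\mathrm{RO}_k$ be the class of read-once formulas whose gates are arbitrary unate functions of at most $k$ inputs. The tree and the gates are unknown to the learner, and the depth is unrestricted. Already $\mathrm{RO}_2$ contains every read-once formula over NOT and unbounded fan-in AND and OR. The class $\mathrm{RO}_k$ also contains the tree-shaped networks of weighted threshold gates of fan-in $k$.

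We first prove a reconstruction theorem (Theorem 1). From the Fourier coefficients of degree at most $k^2$ of $F\in\mathrm{RO}_k$, given to within $\eta$, we compute a hypothesis of error $n^{\mathcal O(k^2)}\eta$. In particular,
$$\Pr[F\ne F']\le n^{\mathcal O(k^2)}\max_{|I|\le k^2}|\hat F(I)-\hat F'(I)|\qquad\text{for all }F,F'\in \mathrm{RO}_k .$$

We then deduce that $\mathrm{RO}_k$ is learnable in URExact in expected total time $n^{\mathcal O(k^2)}$ (Theorem 2). It follows that $\mathrm{RO}_k$ is learnable in both UROnline and URWOnline with $n^{\mathcal O(k^2)}\log\frac2\delta$ mistakes (Theorem 3). For every fixed $k\ge2$, the status of the class is therefore as follows.

| | Examples unrelated | Examples form a walk |
|---|---|---|
| Adversarial teacher | Online: hard, assuming RSA is secure | RWOnline: hard, assuming RSA is secure |
| Uniformly random teacher | UROnline: **learnable** | URWOnline: **learnable** |

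The top row follows from known results. To our knowledge the bottom row is new even for $k=2$. For general unate gates we know of no earlier polynomial time algorithm that works from uniform examples, even for approximate learning. Our exponents are large, and parity gates are not covered.

## 1.5 Outline of the Paper

Chapter 2 gives the definitions. Chapter 3 shows that any tree that nearly matches the low degree coefficients of the target is nearly correct at every node. Chapter 4 finds such a tree and turns it into a boolean hypothesis. Chapter 5 iterates this procedure to obtain exact learning. Chapter 6 lists open questions.

# Chapter 2. Definitions and Models

Throughout, $2\le k\le n$, and
$$d=k^2,\qquad N=(n+1)^d,\qquad \Gamma=32k^2(n+1)^kN,\qquad \Lambda=72n^3\,\Gamma .$$
There are at most $N$ subsets of $[n]$ of size at most $d$, and $\Lambda=n^{\mathcal O(k^2)}$.

## 2.1 Functions on the Cube

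We identify $g:X_n\to\mathbb R$ with its multilinear expansion $\sum_I\hat g(I)\chi_I$. Boolean functions take values in $\{0,1\}$. The marginal $g^S$ is obtained by substituting $0$ for the variables outside $S$. Let $\partial_ig=\frac12(g|_{x_i=1}-g|_{x_i=-1})$, and let $\partial_I$ be the composition of the $\partial_i$ for $i\in I$.

A function is *monotone* if $\partial_ig\ge0$ for all $i$. It is *unate* if negating some of its variables makes it monotone. Marginals of monotone functions are monotone. We use three elementary facts.

**(F1)** Each of $\|g^S\|$, $\|\partial_ig\|$ and $|\hat g(I)|$ is at most $\|g\|$. If $g$ and $h$ depend on disjoint sets of variables, then $\|gh\|=\|g\|\|h\|$.

**(F2)** $\|g-g^S\|\le\sum_{i\notin S}\|\partial_ig\|$. This follows by adding the missing variables one at a time, since $g^{A\cup\{i\}}-g^A=x_i(\partial_ig)^A$ for $i\notin A$.

**(F3)** If $g$ is unate then $\|\partial_ig\|=|\hat g(i)|$. Hence $|\hat g(I)|\le\|\partial_Ig\|\le|\hat g(i)|$ for every $i\in I$.

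## 2.2 Concept Classes

A formula is *read-once* if no variable labels more than one leaf. Every function in $\mathrm{RO}_k$ is unate. We work in a larger class, which is closed under taking marginals.

**Definition 1.** A *$k$-tree* on a nonempty set $V$ of variables is a rooted tree with exactly one leaf for each variable of $V$. Every internal node has between $2$ and $k$ children, and applies a real multilinear polynomial to their values. The output is an affine function of the value of the root. The function so computed is also called a $k$-tree. We write $V_u$ for the set of leaves below a node $u$.

Every $F\in\mathrm{RO}_k$ is a $k$-tree on $[n]$: unary gates are absorbed, and an unused variable is attached by a node that ignores it. If $g$ is a $k$-tree on $V$ and $\emptyset\ne S\subseteq V$, then substituting zeros shows that $g^S$ is a $k$-tree on $S$.

**Lemma 1.** Let $g$ be a $k$-tree on $V$ with $\hat g(i)\ne0$ for all $i\in V$. For a node $u$ put $g_u=g^{V_u}-\mathrm{Ex}[g]$.

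(a) There is a function $C_u$ of the variables in $V\setminus V_u$ such that
$$\hat g(I\cup R)=\hat g(I)\,\hat C_u(R)\qquad\text{for all }\emptyset\ne I\subseteq V_u,\ R\subseteq V\setminus V_u .$$

(b) If $v$ has children $u_1,\dots,u_m$, then $g_v=G_v(g_{u_1},\dots,g_{u_m})$, where
$$G_v(t)=\sum_{\emptyset\ne J\subseteq[m]}K_J\prod_{a\in J}t_a,\qquad K_J=\frac{\hat g(\{i_a:a\in J\})}{\prod_{a\in J}\hat g(i_a)}$$
for any choice of $i_a\in V_{u_a}$.

*Proof.* Let $z_u$ be the value of the node $u$. By multilinearity, $g=A+B\,(z_u-\mathrm{Ex}[z_u])$, where $A$ and $B$ depend only on variables outside $V_u$. Hence $g_u=\mathrm{Ex}[B]\,(z_u-\mathrm{Ex}[z_u])$. Since $g_u\ne0$, we have $\mathrm{Ex}[B]\neq0$, and (a) holds with $C_u=B/\mathrm{Ex}[B]$.

This also shows that $z_u$ and $g_u$ are affine functions of each other. So $g_v$ is a multilinear polynomial in the functions $g_{u_a}$. These have mean zero and disjoint sets of variables, and comparing coefficients gives (b). □

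## 2.3 The Learning Models

At each trial of an online model the learner receives a point $x$, predicts $F(x)$, and is told whether the prediction was right. In UROnline the points are independent and uniform. In URWOnline the first point is arbitrary, and each later point is chosen uniformly among the previous point and its $n$ neighbors.

A learner has *mistake bound $q$ with confidence $1-\delta$* if, with probability at least $1-\delta$, it makes at most $q$ mistakes in the whole infinite sequence and ends with a hypothesis equivalent to $F$. As usual in these models, the number of correct predictions made before this happens is not bounded.

In URExact a query is a circuit $h$. The answer is "yes" if $h\equiv F$, and otherwise it is a fresh uniformly random element of $\{x:h(x)\ne F(x)\}$.

# Chapter 3. Low Degree Coefficients versus Distance

Approximate coefficients do not determine the tree of the target. For example, if the subformulas $y$ and $z$ are rarely true, then $(x\vee y)\wedge\bar z$ and $(x\wedge\bar z)\vee y$ differ only when both are true. A learner will therefore build wrong trees, and we must show that this is harmless. We cannot afford to lose even a factor of $2$ per level, because the depth may be linear in $n$.

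In this chapter $f$ is a monotone $k$-tree on $V\subseteq[n]$ with
$$w_i:=\hat f(i)\ge\theta>0\qquad\text{for all }i\in V.$$
For every $A\subseteq V$, whether or not it comes from a node, put $P_A=f^A-\mathrm{Ex}[f]$. The *leader* $\ell(A)$ of a nonempty set $A$ is its element of largest $w_i$, with ties broken by smallest index. Put $W_A=w_{\ell(A)}$. By (F2) and (F3),
$$\|P_A\|\le nW_A,\qquad |\hat P_A(I)|\le W_A\ \text{ for all }I. \tag{3.1}$$

## 3.1 Propagation of Errors

The first lemma says that errors below $\theta$ essentially add.

**Lemma 2.** Let $A_1,\dots,A_m\subseteq V$ be disjoint and nonempty, with union $A$. Let $G$ be a multilinear polynomial with $\|G(P_{A_1},\dots,P_{A_m})-P_A\|\le\lambda$. Let $Z_a$ be any function of $x_{A_a}$, and put
$$e_a=\|Z_a-P_{A_a}\|,\qquad e=\|G(Z_1,\dots,Z_m)-P_A\|.$$
Then
$$1+\frac e\theta\le\Big(1+\frac\lambda\theta\Big)\prod_{a=1}^m\Big(1+\frac{e_a}\theta\Big).$$

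*Proof.* Let $\Phi=G(P_{A_1},\dots,P_{A_m})$. For nonempty $J\subseteq[m]$, let $G_J$ be the mixed derivative of $G$ in the arguments of $J$, evaluated at $(P_{A_1},\dots,P_{A_m})$. It depends only on the blocks outside $J$.

Choose $i_a\in A_a$ for $a\in J$, and let $I=\{i_a:a\in J\}$. Then $\partial_I\Phi=G_J\prod_{a\in J}\partial_{i_a}P_{A_a}$. By (F1) and (F3), for any $i\in I$,
$$\|G_J\|=\frac{\|\partial_I\Phi\|}{\prod_{a\in J}w_{i_a}}\le\frac{w_i+\lambda}{\prod_{a\in J}w_{i_a}}\le\Big(1+\frac\lambda\theta\Big)\theta^{1-|J|}.$$
Since $G(Z)-\Phi=\sum_{J\ne\emptyset}G_J\prod_{a\in J}(Z_a-P_{A_a})$, we get
$$e\le\lambda+(\theta+\lambda)\Big(\prod_a(1+e_a/\theta)-1\Big),$$
which is the claim. □

We combine this with the inequality $1+\frac{e+e'}\theta\le(1+\frac e\theta)(1+\frac{e'}\theta)$. Thus a further error $e'$ introduced at a node costs one more factor $1+e'/\theta$.

## 3.2 Tame Spaces

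**Definition 2.** A linear space of functions is *$r$-tame* if every member $\varphi$ satisfies $\|\varphi\|\le\sum_{|I|\le r}|\hat\varphi(I)|$.

This is a quantitative relative of the low-support concentration used in polynomial identity testing [ASS13].

**Lemma 3.**

(a) If $g$ is monotone then $\mathrm{span}\{1,g\}$ is $1$-tame.

(b) The tensor product of an $r$-tame space and an $r'$-tame space, on disjoint sets of variables, is $(r+r')$-tame.

(c) Let $g$ be a monotone $k$-tree on $U$ with $\hat g(i)>0$ for all $i\in U$. Let $\ell\in U$, and write $g=\beta+x_\ell\gamma$ with $\beta,\gamma$ independent of $x_\ell$. Then $\mathrm{span}\{1,\beta,\gamma\}$ is $(k-1)$-tame.

*Proof.* Part (a) follows from (F2) and (F3).

For (b), write a member of the product as $\varphi(x,y)=\sum_I\chi_I(x)\varphi_I(y)$. Each $\varphi(\cdot,y)$ lies in the first space, so $\|\varphi\|\le\sum_{|I|\le r}\|\varphi_I\|$. Each $\varphi_I$ lies in the second space, and the claim follows.

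For (c), let $v_0,\dots,v_m$ be the path from the leaf $\ell$ to the root, and let $Y_j=V_{v_j}\setminus V_{v_{j-1}}$. By Lemma 1(b),
$$g_{v_j}=p_j+q_j\,g_{v_{j-1}},\qquad \mathrm{Ex}[p_j]=0,\quad\mathrm{Ex}[q_j]=1 .$$
Here $p_j$ and $q_j$ belong to the space $\mathcal W_j=\bigotimes_s\mathrm{span}\{1,g_s\}$, where $s$ ranges over the siblings of $v_{j-1}$. This space consists of functions of $x_{Y_j}$, and is $(k-1)$-tame by (a) and (b).

We have $\partial_\ell g_{v_j}=q_j\,\partial_\ell g_{v_{j-1}}$. Both derivatives are nonnegative and not identically zero, and the two factors on the right have disjoint variables. Therefore $q_j\ge0$ and $\|q_j\|=1$.

Write $g_{v_j}=\beta_j+x_\ell\gamma_j$. Every member of $\mathrm{span}\{1,\beta,\gamma\}$ has the form $a+\varphi_m$, where $\varphi_j=b\beta_j+c\gamma_j$ and $a,b,c$ are real. The function $\varphi_0$ is a constant $t$, and $\varphi_j=bp_j+q_j\varphi_{j-1}$. Equivalently,
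$$\varphi_j-t=\psi_j+q_j(\varphi_{j-1}-t),\qquad \psi_j:=bp_j+(q_j-1)t\in\mathcal W_j .$$
It follows that $\|\varphi_m-t\|\le\sum_j\|\psi_j\|$. Since $\mathrm{Ex}[\psi_j]=0$ and $\mathrm{Ex}[q_j]=1$, the recurrence also shows that $\varphi_m$ has mean $t$, and that the marginal of $\varphi_m-t$ on $Y_j$ is $\psi_j$. The sets $Y_j$ are disjoint, so
$$\|a+\varphi_m\|\le|a+t|+\sum_j\ \sum_{\substack{\emptyset\ne I\subseteq Y_j\\|I|\le k-1}}|\hat\varphi_m(I)|\le\sum_{|I|\le k-1}\big|\widehat{(a+\varphi_m)}(I)\big| .\qquad\square$$

## 3.3 Sets that Behave like Subformulas

For nonempty $A\subseteq V$ define a linear operator by
$$T_A\varphi=\varphi^{V\setminus A}+P_A\cdot\frac{(\partial_{\ell(A)}\varphi)^{V\setminus A}}{W_A},$$
and let $T_\emptyset$ be the identity. The operator acts only on the variables of $A$. It fixes $1$, maps $x_{\ell(A)}$ to $P_A/W_A$, and maps the other monomials in $x_A$ to $0$. By (3.1), $\|T_A\varphi\|\le(n+1)\|\varphi\|$.

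If $\|f-T_Sf\|$ is small, then $f$ depends on $x_S$ almost only through the single value $P_S$. We now show that this can be certified in degree $d$, for an arbitrary set $S$.

**Lemma 4.** Let $\emptyset\ne S\subseteq V$ and $5knN\sigma\le\theta$. Suppose there are numbers $r_R$ such that
$$|\hat f(I\cup R)-\hat f(I)\,r_R|\le\sigma$$
whenever $\emptyset\ne I\subseteq S$, $R\subseteq V\setminus S$ and $|I\cup R|\le d$. Then $\|f-T_Sf\|\le10knN\sigma$.

*Proof.* We argue along the tree of $f$. For a node $u$ put $A_u=V_u\cap S$, $B_u=V_u\setminus S$, $P_u=P_{V_u}$, and
$$\tilde P_u=T_{A_u}P_u=P_{B_u}+P_{A_u}D_u .$$
Here $D_u=(\partial_{\ell}P_u)^{B_u}/w_\ell$ with $\ell=\ell(A_u)$, and $D_u=1$ if $A_u=\emptyset$. The function $\tilde P_u$ has mean zero, and equals $P_u$ when $u$ is a leaf.

**Step 1: the coefficients of $P_u-\tilde P_u$ of degree at most $d$ are at most $2\sigma$ in absolute value.** They vanish on sets disjoint from $A_u$. For $\emptyset\ne I\subseteq A_u$ and $R\subseteq B_u$, the coefficient at $I\cup R$ is
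$$\big(\hat f(I\cup R)-\hat f(I)r_R\big)-\frac{\hat f(I)}{w_\ell}\big(\hat f(\{\ell\}\cup R)-w_\ell r_R\big),$$
and $|\hat f(I)|\le w_\ell$ by (3.1).

Now fix an internal node $v$ with children $u_1,\dots,u_m$ and with the polynomial $G_v$ of Lemma 1(b). Define its local error
$$L_v=G_v(\tilde P_{u_1},\dots,\tilde P_{u_m})-\tilde P_v .$$

**Step 2: the coefficients of $L_v$ of degree at most $d$ are at most $5k\sigma$ in absolute value.** Write
$$L_v=\big(G_v(\tilde P_{u_1},\dots,\tilde P_{u_m})-G_v(P_{u_1},\dots,P_{u_m})\big)+(P_v-\tilde P_v).$$
Let $\emptyset\neq M\subseteq V_v$ with $|M|\le d$, and let $J=\{a:M\cap V_{u_a}\ne\emptyset\}$. The coefficient of the first term at $M$ is
$$K_J\Big(\prod_{a\in J}\tilde p_a-\prod_{a\in J}p_a\Big),$$
where $p_a$ and $\tilde p_a$ are the coefficients of $P_{u_a}$ and $\tilde P_{u_a}$ at $M\cap V_{u_a}$.

Put $W_a=W_{V_{u_a}}$. We have $|p_a|\le W_a$, and $|\tilde p_a-p_a|\le2\sigma$ by Step 1. Choosing the leaders in Lemma 1(b) and using (F3) gives $|K_J|\le W_a/\prod_{b\in J}W_b$ for every $a\in J$. Replacing the factors one at a time bounds the coefficient by $2k\sigma(1+2\sigma/\theta)^k\le4k\sigma$. The second term contributes at most $2\sigma\le k\sigma$.

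**Step 3: $L_v$ lies in a $d$-tame space.** Let
$$\mathcal W=\bigotimes_{a=1}^m\Big(\mathrm{span}\{1,P_{A_{u_a}}\}\otimes\mathrm{span}\{1,P_{B_{u_a}},D_{u_a}\}\Big).$$
For each child $u$, the first span is $1$-tame. The second is $(k-1)$-tame: apply Lemma 3(c) to $P_{B_u\cup\{\ell\}}=P_{B_u}+x_\ell w_\ell D_u$, or Lemma 3(a) if $A_u=\emptyset$. So $\mathcal W$ is $k^2$-tame.

Clearly $G_v(\tilde P_{u_1},\dots,\tilde P_{u_m})\in\mathcal W$. Taking marginals in Lemma 1(b) gives
$$P_{A_v}=G_v(P_{A_{u_1}},\dots,P_{A_{u_m}}),\qquad P_{B_v}=G_v(P_{B_{u_1}},\dots,P_{B_{u_m}}).$$
If $A_v\ne\emptyset$ and its leader lies below $u_b$, then it is also the leader of $A_{u_b}$, and
$$D_v=D_{u_b}\cdot\frac{\partial G_v}{\partial t_b}(P_{B_{u_1}},\dots,P_{B_{u_m}}).$$
The last factor does not involve the block of $u_b$. Thus $P_{A_v}$ lies in the product of the first spans, while $P_{B_v}$ and $D_v$ lie in the product of the second spans. Hence $\tilde P_v\in\mathcal W$, and so $L_v\in\mathcal W$.

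**Step 4: adding up.** Steps 2 and 3 give $\|L_v\|\le\kappa:=5kN\sigma$. Note that this bound does not involve the errors accumulated below $v$. Put $e_u=\|\tilde P_u-P_u\|$. Lemma 2 with $\lambda=0$ yields
$$1+e_v/\theta\le(1+\kappa/\theta)\prod_a(1+e_{u_a}/\theta).$$
There are fewer than $n$ internal nodes, and $n\kappa\le\theta$. At the root we obtain
$$\|f-T_Sf\|\le\theta\big(\exp(n\kappa/\theta)-1\big)\le2n\kappa .\qquad\square$$

## 3.4 Trees that Match in Low Degree

In the next lemma $Q$ need not be monotone, and its tree need not resemble that of $f$.

**Lemma 5.** Let $Q$ be a $k$-tree on $V$ with $|\hat Q(I)-\hat f(I)|\le\tau$ for all $|I|\le d$. Suppose that $\lambda:=\Gamma\tau\le\theta$. Then Lemma 1 applies to $Q$, and:

(a) If $S$ is the leaf set of a node of $Q$, then $\|f-T_Sf\|\le30knN\tau\le\lambda$.

(b) Let $v$ be an internal node of $Q$ with leaf set $A$, whose children have leaf sets $A_1,\dots,A_m$. Its polynomial $G_v$ from Lemma 1(b) satisfies
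$$\|G_v(P_{A_1},\dots,P_{A_m})-P_A\|\le\lambda .$$

*Proof.* We have $\hat Q(i)\ge\theta-\tau>0$ for all $i\in V$.

(a) Let $\ell=\ell(S)$ and $r_R=\hat Q(\{\ell\}\cup R)/\hat Q(\ell)$. For $|R|<d$, (F3) gives $|r_R|\le(w_\ell+\tau)/(w_\ell-\tau)\le2$. By Lemma 1(a), $\hat Q(I\cup R)=\hat Q(I)r_R$. So Lemma 4 applies with $\sigma=3\tau$.

(b) Taking marginals on $A$ in part (a) gives $\|P_A-T_{A_a}P_A\|\le30knN\tau$ for each $a$. By telescoping,
$$\|P_A-T_{A_1}\cdots T_{A_m}P_A\|\le k(n+1)^{k-1}\cdot30knN\tau\le30k^2(n+1)^kN\tau .$$
Put $\ell_a=\ell(A_a)$, $W_a=W_{A_a}$ and $I_J=\{\ell_a:a\in J\}$. Then
$$T_{A_1}\cdots T_{A_m}P_A=\sum_{J\ne\emptyset}\hat f(I_J)\prod_{a\in J}\frac{P_{A_a}}{W_a},$$
$$G_v(P_{A_1},\dots,P_{A_m})=\sum_{J\ne\emptyset}\pi_J\,\hat Q(I_J)\prod_{a\in J}\frac{P_{A_a}}{W_a},\qquad \pi_J:=\prod_{a\in J}\frac{W_a}{\hat Q(\ell_a)} .$$
Let $W=\min_{a\in J}W_a$. Then $|\hat f(I_J)|\le W$ and $|\pi_J-1|\le2k\tau/W\le1$. So the two coefficients belonging to $J$ differ by at most $2\tau+2k\tau\le3k\tau$. By (3.1) the two sums are within $3k(n+1)^k\tau$ of each other in norm. The total is at most $\Gamma\tau$. □

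# Chapter 4. Reconstruction with Linear Loss

## 4.1 Learning from Approximate Coefficients

**Theorem 1.** Let $F$ be a unate $k$-tree on $[n]$. Let $\eta>0$ and $(c_I)_{|I|\le d}$ be rationals of at most $B$ bits with $|c_I-\hat F(I)|\le\eta$. In deterministic time $(n+B)^{\mathcal O(k^2)}$, the algorithm REC$(c,\eta)$ outputs:

(a) a $k$-tree or a constant $Q$ with $\|F-Q\|\le\Lambda\eta$;

(b) a boolean circuit $h$, together with the exact values of $\hat h(I)$ for $|I|\le d$. If $F$ is boolean, then $\Pr[h\ne F]\le\Lambda\eta$.

The algorithm is shown in Figure 4.1. When it groups a set of variables into a gate, it keeps one of them and forgets the others. The function that remains is then a true marginal of $F$, and hence exactly a $k$-tree, even if the grouping was wrong. For this reason the tolerance of the test never has to grow.

> **REC$(c,\eta)$:**
>
> 1. Put $\tau=2n\eta$, $\lambda=\Gamma\tau$, $\theta=6n\lambda$ and $V=\{i:|c_{\{i\}}|\ge\theta+\eta\}$. If $V=\emptyset$, output $Q=c_\emptyset$ and $h=[c_\emptyset\ge\frac12]$. Otherwise negate each variable of $V$ with $c_{\{i\}}<0$, and adjust the signs of the $c_I$. The negations are undone in the output.
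>
> 2. **Phase 1 – find a tree.** Set $U\leftarrow V$. While $|U|\ge2$:
>    - (a) Find $S\subseteq U$ with $2\le|S|\le k$, an element $\ell\in S$, and numbers $\gamma_I\in[-1,1]$ for $\emptyset\ne I\subseteq S$, such that
>    $$|c_{I\cup R}-\gamma_I\,c_{\{\ell\}\cup R}|\le2\eta\quad\text{whenever }R\subseteq U\setminus S,\ |I\cup R|\le d.$$
>    - (b) Record the substitution $x_\ell\mapsto\sum_I\gamma_I\chi_I$, and remove $S\setminus\{\ell\}$ from $U$.
>
>    When $U=\{j\}$, obtain $Q$ from $c_\emptyset+c_{\{j\}}x_j$ by applying the recorded substitutions, last to first.
>
> 3. **Phase 2 – round the tree.** At a leaf $i$ of $Q$ put $Z_i=\hat Q(i)x_i$. At an internal node $v$, with children $u_1,\dots,u_m$ and polynomial $G_v$ from Lemma 1(b):
>    - (a) Clip $G_v(Z_{u_1},\dots,Z_{u_m})$ to $[-1,1]$ and round it toward zero to a multiple of $\lambda$. Call the result $Y_v$.
>    - (b) Among the values taken by $Y_v$, choose $s_0,s_1$ minimizing $\mathrm{Ex}[\min_j|Y_v-s_j|]$.
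>    - (c) Write $Y_v=s+\lambda t$, where $s$ is the nearer of $s_0,s_1$. Obtain $Z_v$ by keeping the $b=\lceil\log_2(72n^2)\rceil$ leading binary digits of the integer $t$ and setting its other digits to zero.
>
> 4. Output $Q$ and $h=[\hat Q(\emptyset)+Z_{\rm root}\ge\frac12]$.

*Figure 4.1: The REC Algorithm – Reconstruction from Low Degree Coefficients*

The algorithm reports failure if the search in step 2(a) fails, or if $\hat Q(i)=0$ for some $i\in V$. Neither happens on a valid input.

## 4.2 Complexity of REC

For fixed $S$, $\ell$ and $I$, the admissible values of $\gamma_I$ form the intersection of $[-1,1]$ with at most $N$ intervals. We take its left endpoint, which has $\mathcal O(B)$ bits. So Phase 1 is an exhaustive search within the stated time. Every nonzero coefficient of $Q$ is a product of at most $n$ numbers of this size, and is read from the recorded substitutions.

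In Phase 2 each $Z_v$ takes $\mathcal O(n^2B)$ values, and is given by a table indexed by the values of its children. Fix $I$. The numbers
$$\mathrm{Ex}\big[\chi_{I\cap V_v}\cdot[Z_v=z]\big]$$
are sums, over entries of this table, of products of the corresponding numbers for the children. They can therefore be computed exactly from the leaves up. Taking $I=\emptyset$ gives the distributions needed in step 3(b). At the root we obtain $\hat h(I)$ for $I\subseteq V$, and all other coefficients of $h$ are zero. These time bounds hold on invalid inputs too.

## 4.3 Correctness of REC

Let $f=F^V$. By (F2) and (F3),
$$\|F-f\|\le n(\theta+2\eta)=n\theta+\tau. \tag{4.1}$$
If $V=\emptyset$, then $\|F-c_\emptyset\|\le3n\theta$, and we finish as in the last paragraph below. Otherwise, after step 1, $f$ is a monotone $k$-tree on $V$ with all $w_i\ge\theta$. So Chapter 3 applies to $f$.

**Phase 1 never fails.** The $k$-tree $f^U$ has an internal node all of whose children are leaves. Let $S$ be its leaf set, $\ell=\ell(S)$, and $\gamma_I=\hat f(I)/w_\ell$. Then $|\gamma_I|\le1$ by (3.1), and $\hat f(I\cup R)=\gamma_I\hat f(\{\ell\}\cup R)$ by Lemma 1(a). This choice passes the test.

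**The tree $Q$ matches $f$ in low degree.** Consider an iteration that replaces $U$ by $U'$. Let $Q_{U'}$ and $Q_U$ be the polynomials before and after its substitution is applied. The substitution turns a leaf into a node with $|S|$ children, so $Q_U$ is a $k$-tree on $U$. For $R\subseteq U\setminus S$ and $\emptyset\ne I\subseteq S$,
$$\hat Q_U(R)=\hat Q_{U'}(R),\qquad\hat Q_U(I\cup R)=\gamma_I\,\hat Q_{U'}(\{\ell\}\cup R).$$
Since $|\gamma_I|\le1$, each substitution increases the largest deviation from $c$ in degree at most $d$ by at most $2\eta$. Hence
$$|\hat Q(I)-\hat f(I)|\le2(n-1)\eta+\eta\le\tau\qquad\text{for }|I|\le d,$$
and Lemma 5 applies.

**Proof of (a).** By the choice of $\theta$,
$$(1+\lambda/\theta)^{4n}\le\exp(2/3)<2. \tag{4.2}$$
For a node $u$ of $Q$, let $Q_u$ be as in Lemma 1, and put $e_u=\|Q_u-P_{V_u}\|$. At a leaf, $e_u\le\tau\le\lambda$. By Lemmas 5(b) and 2, each internal node contributes one more factor $1+\lambda/\theta$ to $1+e_u/\theta$. There are fewer than $2n$ nodes, so $e_{\rm root}\le\theta$ by (4.2). Together with (4.1) and the error in the constant term,
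$$\|F-Q\|\le n\theta+2\tau+\theta\le3n\theta=\tfrac12\Lambda\eta .$$

**Proof of (b).** Let $F$ be boolean, so that every $P_S$ takes values in $[-1,1]$. We first show that $P_S$ is nearly two-valued when $S$ is the leaf set of a node of $Q$.

Let $y$ denote the variables in $[n]\setminus S$. We have $T_Sf=f^{V\setminus S}(y)+C(y)P_S$, where $C\ge0$ and $\mathrm{Ex}[C]=1$. By (4.1) and Lemma 5(a), $\|F-T_Sf\|\le2n\theta$. So some $y$ has $C(y)>0$ and
$$\|F(\cdot,y)-f^{V\setminus S}(y)-C(y)P_S\|\le2n\theta\,C(y).$$
Dividing by $C(y)$, we see that $P_S$ is within $2n\theta$ of a function that takes at most two values.

Let $p_u\le4n$ be the number of leaves in the subtree of $u$ plus three times its number of internal nodes. We prove by induction that
$$1+\|Z_u-P_{V_u}\|/\theta\le(1+\lambda/\theta)^{p_u}.$$
This holds at the leaves. At an internal node $v$, applying $G_v$ costs one factor $1+\lambda/\theta$, by Lemmas 5(b) and 2. Clipping does not increase the error, and rounding costs a second factor. In particular $\|Y_v-P_{V_v}\|\le\theta$ by (4.2).

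The expected distance of $Y_v$ from some pair of real numbers is therefore at most $3n\theta$. Moving each of the two numbers to the nearest value of $Y_v$ at most doubles this distance. So the pair chosen in step 3(b) achieves $6n\theta$, and
$$\|Z_v-Y_v\|\le2^{1-b}\cdot6n\theta\le\lambda .$$
This is the third factor, and the induction is complete.

As in (a), we conclude that $\|F-\hat Q(\emptyset)-Z_{\rm root}\|\le3n\theta$. Wherever $h$ errs, this real approximation differs from $F$ by at least $\frac12$. Hence $\Pr[h\ne F]\le6n\theta=\Lambda\eta$. □

The correctness proof does not use rationality. Applying it to two functions with the same input $c$ gives

**Corollary 1.** Any two unate $k$-trees $F,F'$ on $[n]$ satisfy
$$\|F-F'\|\le2\Lambda\max_{|I|\le k^2}|\hat F(I)-\hat F'(I)|.$$

# Chapter 5. UROnline versus Online

## 5.1 Learning Read-Once Formulas Exactly

Let $h$ be a hypothesis with error set $E$ of measure $\varepsilon>0$. Then
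$$\hat F(I)=\hat h(I)+\varepsilon\,a_I,\qquad a_I:=\mathrm{Ex}\big[(1-2h(x))\chi_I(x)\mid x\in E\big]. \tag{5.1}$$
If $\hat h(I)$ is known exactly, then polynomially many counterexamples determine $\hat F(I)$ to within $\varepsilon/poly(n)$, however small $\varepsilon$ is. This is the familiar method of control variates. Since the loss in Theorem 1 is linear, the new estimates give a better hypothesis.

**Theorem 2.** The class $\mathrm{RO}_k$ is learnable in URExact, with circuits as hypotheses, in expected time $n^{\mathcal O(k^2)}$.

> **RO-L:**
>
> 1. Put $\rho=1/(16\Lambda)$ and $h\leftarrow0$. Stop as soon as any query is answered "yes".
> 2. Repeat $n+1$ times:
>    - (a) Compute $\tilde\varepsilon$ with $|\tilde\varepsilon-\varepsilon|\le\rho\varepsilon$, where $\varepsilon=\Pr[h\ne F]$ (Appendix A).
>    - (b) From counterexamples to $h$, compute empirical means $\tilde a_I$ with $|\tilde a_I-a_I|\le\rho$ for all $|I|\le d$.
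>    - (c) Put $c_I=\hat h(I)+\tilde\varepsilon\,\tilde a_I$, and replace $h$ by the circuit output by REC$(c,4\rho\tilde\varepsilon)$.
> 3. Query $h$.

*Figure 5.1: The RO-L Algorithm – Read-Once Formula Learner*

*Proof.* A run estimates $\mathcal O(n(n+N))$ expectations of bounded variables, each to accuracy $\Omega(\rho)$. By Hoeffding's inequality, $\mathcal O(\rho^{-2}\log(nN))$ counterexamples per estimate make all of them accurate with probability at least $\frac34$.

Suppose that they are accurate. By (5.1),
$$|c_I-\hat F(I)|\le2\rho\varepsilon\le4\rho\tilde\varepsilon ,$$
so the input to REC is valid. By Theorem 1, the new error is at most $4\Lambda\rho\tilde\varepsilon\le8\Lambda\rho\varepsilon=\varepsilon/2$. After $n+1$ rounds the error is less than $2^{-n}$, and therefore zero.

The numbers $\hat h(I)$ are multiples of $2^{-n}$, so every input to REC has $poly(n)$ bits. A run thus takes time $n^{\mathcal O(k^2)}$ and asks at most $q=n^{\mathcal O(k^2)}$ queries. If a subroutine fails, or the run ends without a "yes", we start again. The expected number of runs is at most $\frac43$. □

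## 5.2 The Online Models and the Analysis for δ

**Theorem 3.** In each of UROnline and URWOnline, the class $\mathrm{RO}_k$ is learnable with mistake bound $n^{\mathcal O(k^2)}\log\frac2\delta$ and confidence $1-\delta$, in time $n^{\mathcal O(k^2)}$ per trial.

*Proof.* In UROnline we answer a query $h$ by predicting with $h$ until the first mistake. The point of that mistake is uniform in the error set. If $h\equiv F$, no further mistake occurs and the learner keeps $h$. So a run makes at most $q$ mistakes, and succeeds with probability at least $\frac34$.

For URWOnline, Appendix B simulates a run with at most $n^{\mathcal O(k^2)}$ mistakes and success probability at least $\frac12$, from any starting point.

In both models, the probability that $\lceil\log_2\frac1\delta\rceil$ consecutive runs fail is at most $\delta$. □

The top row of the table in Section 1.4 is obtained as follows. A polynomial time distribution-free PAC learner for boolean formulas, with any efficiently evaluable hypotheses, would invert RSA [KV94]. Giving every occurrence of a variable a new name reduces that problem to $\mathrm{RO}_2$ [KLPV87], and Online learnability implies PAC learnability. Finally, $x_{n+1}\vee F$ belongs to $\mathrm{RO}_k$ whenever $F$ does. This is the one variable override property, under which RWOnline learnability implies Online learnability [Ben09, Theorem 1].

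## 5.3 Extensions

### 5.3.1 Product Distributions

Suppose the examples are drawn independently from a known product distribution whose probabilities are multiples of $2^{-b}$. Comparing a $b$-bit number with a constant is a read-once formula over AND, OR and NOT. So each biased variable can be regarded as such a formula in $b$ new uniform bits.

On each trial the learner samples the new bits conditionally on the observed example, and runs the learner of Theorem 3 on them. The mistake bound is $(nb)^{\mathcal O(k^2)}\log\frac2\delta$.

### 5.3.2 Corrupted Labels

Suppose that uniform examples carry arbitrary labels in $\{0,1\}$, which disagree with some $F\in\mathrm{RO}_k$ with probability at most a known $\beta$. Each Fourier coefficient then moves by at most $\beta$. We estimate the coefficients to within $\varepsilon/\Lambda$ and call REC once. For fixed $k$, this gives $\Pr[h\ne F]\le\Lambda\beta+\varepsilon$ with probability at least $1-\delta$, in time $poly(n,\frac1\varepsilon,\log\frac1\delta)$.

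# Chapter 6. Open Questions

Our proof needs unateness, since a parity of many variables has no nonconstant coefficients of low degree. A random walk does reveal the influences of such variables. Are read-once formulas over arbitrary gates of constant fan-in learnable in URWOnline? A positive answer would give a passive counterpart of the constant fan-in result of [BHH95].

We also do not know whether the exponent $\mathcal O(k^2)$ can be lowered to $\mathcal O(k)$, or whether majority gates of unbounded fan-in can be allowed.

# Appendix A

We show how to estimate $\varepsilon=\Pr[h\ne F]>0$ to relative accuracy $\rho$ in URExact. Let $\mu$ be the uniform measure, and let $E$ be the error set of $h$.

If we flip $h$ on a subcube $Z$ and query the result, we either hear "yes" or receive a sample from the uniform distribution $\nu_Z$ on $E\triangle Z$. All probabilities below are estimated to within $\xi$, a sufficiently small constant multiple of $\rho$.

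Let $H$ be whichever of $\{x_1=1\}$ and $\{x_1=-1\}$ has the larger estimated probability under $\nu_\emptyset$. Then $\nu_\emptyset(H)\ge\frac25$. For $1\le j\le n$, fix a subcube $Z_j$ of measure $2^{-j}$ that is disjoint from $H$. Splitting $Z_j$ into $Z_j\setminus E$ and $Z_j\cap E$ gives
$$r_j:=\frac{2^{-j}}{\mu(E\cap H)}=\frac{\nu_{Z_j}(Z_j)}{\nu_{Z_j}(H)}+\frac{\nu_\emptyset(Z_j)}{\nu_\emptyset(H)} .$$
If $r_j\le2$, then
$$\nu_{Z_j}(H)\ge\frac{\mu(E\cap H)}{\mu(E)+2^{-j}}\ge\frac15 ,$$
so the right-hand side of the previous display estimates $r_j$ to within $\mathcal O(\xi)$.

We have $r_n\le1\le r_1$ and $r_{j-1}=2r_j$. Try $j=n,n-1,\dots$, and stop at the first estimate that is at least $\frac12$. Every value examined has $r_j\le2$, and the last has $r_j\ge\frac14$. Substituting the estimates in
$$\varepsilon=\frac{2^{-j}}{r_j\,\nu_\emptyset(H)}$$
gives relative error $\mathcal O(\xi)\le\rho$. The procedure makes $\mathcal O(n)$ estimates. It reports failure if a denominator vanishes or no $j$ is selected. □

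# Appendix B

We simulate one run of RO-L on a uniform random walk. As in [Ben09, Appendix A], the idea is to let the walk mix between the examples that are used.

The eigenvalues of the walk are $1-2|I|/(n+1)$ for $I\subseteq[n]$. For $I\ne\emptyset$ they are at most $1-2/(n+1)$ in absolute value. Put $\zeta=1/(16q)$ and $L=\lceil(n+1)(n+\ln\frac1\zeta)\rceil$. After at least $L$ steps from any point, every point has probability in $[(1-\zeta)2^{-n},(1+\zeta)2^{-n}]$.

To answer a query $h$ of error $\varepsilon>0$, we predict with $h$ in blocks of $L$ trials. The last trial of a block is its *checkpoint*, and the position at which the query is posed is checkpoint $0$. We return the point of the first later checkpoint at which $h$ errs.

Given the previous checkpoint, any two points of the error set are hit with probabilities whose ratio is at most $\frac{1+\zeta}{1-\zeta}$. Hence the returned point is within $2\zeta$ of uniform on the error set, in total variation.

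The first block contains at most $L$ mistakes. Block $t\ge2$ is reached only if $h$ was correct at checkpoints $1,\dots,t-2$, which has probability at most $(1-\varepsilon/2)^{t-2}$. Given the walk up to checkpoint $t-2$, each trial of block $t$ lies in the error set with probability at most $2\varepsilon$. So the expected number of mistakes for one query is at most
$$L+2\varepsilon L\sum_{t\ge2}(1-\varepsilon/2)^{t-2}=5L .$$

We abandon the run if its mistakes exceed $40Lq$. By Markov's inequality this has probability at most $\frac18$. The non-uniformity of the counterexamples costs at most $2\zeta q=\frac18$. The run therefore succeeds with probability at least $\frac34-\frac18-\frac18=\frac12$. □

# Bibliography

[AD17] D. Angluin and T. Dohrn. The power of random counterexamples. *ALT*, 2017.

[AHK93] D. Angluin, L. Hellerstein and M. Karpinski. Learning read-once formulas with queries. *Journal of the ACM*, 40(1), 1993.

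[ASS13] M. Agrawal, C. Saha and N. Saxena. Quasi-polynomial hitting-set for set-depth-Δ formulas. *STOC*, 2013.

[BB06] N. H. Bshouty and I. Bentov. On exact learning from random walk. *ALT*, 2006.

[Ben09] I. Bentov. *On Exact Learning from Random Walk*. M.Sc. thesis, Technion, 2009.

[BFH02] P. L. Bartlett, P. Fischer and K.-U. Höffgen. Exploiting random walks for learning. *Information and Computation*, 176, 2002.

[BHH95] N. H. Bshouty, T. R. Hancock and L. Hellerstein. Learning Boolean read-once formulas over generalized bases. *Journal of Computer and System Sciences*, 50(3), 1995.

[BJT02] N. H. Bshouty, J. C. Jackson and C. Tamon. Exploring learnability between exact and PAC. *COLT*, 2002.

[BLMMN26] M. Braverman, R. Livni, Y. Mansour, S. Moran and K. Nissim. Learning from equivalence queries, revisited. arXiv:2604.04535, 2026.

[GKS93] S. A. Goldman, M. J. Kearns and R. E. Schapire. Exact identification of read-once formulas using fixed points of amplification functions. *SIAM Journal on Computing*, 22(4), 1993.

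[KLPV87] M. Kearns, M. Li, L. Pitt and L. Valiant. On the learnability of Boolean formulae. *STOC*, 1987.

[KV94] M. Kearns and L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *Journal of the ACM*, 41(1), 1994.

[L88] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2(4), 1988.

[S94] R. E. Schapire. Learning probabilistic read-once formulas on product distributions. *Machine Learning*, 14, 1994.

[SV15] A. Shpilka and I. Volkovich. Read-once polynomial identity testing. *Computational Complexity*, 24, 2015.
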